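# Strong laws for weighted sums of Gaussian functionals and weakly stationary sequences under optimal dependence conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the almost sure convergence of $n^{-1}\sum_{k\le n}a_{nk}X_k$ for arbitrary deterministic weights whose absolute $\alpha$-th powers have bounded averages, $\alpha>1$. First let $X$ range over the centered functionals of a stationary Gaussian sequence that have a finite moment of the conjugate order. The strong law holds for all such $X$ and all triangular arrays of weights if and only if the largest spectral mass of $\log n$ arcs of length $1/n$ tends to zero. For weights independent of $n$, the number of arcs is $\log\log n$. In particular, it suffices that the Gaussian covariances tend to zero, with no rate. Next let $X$ range over the centered weakly stationary sequences with covariances bounded in modulus by a nonincreasing $r(n)$, and let $\alpha=2$. The strong law holds for all such $X$ and all weights independent of $n$ if and only if $\sum r(n)\log\log n/(n\log n)<\infty$. The Gaussian result is applied to errors-in-variables regression.

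**Keywords** Strong law of large numbers · Weighted sum · Gaussian functional · Weak stationarity · Spectral measure · Errors-in-variables model

**Mathematics Subject Classification** 60F15 · 60G10 · 60G15 · 62J05

## 1 Introduction

Consider centered random variables $X_k$ and real constants $a_{nk}$, $1\le k\le n$, with

$$\sup_{n\ge1}n^{-1}\sum_{k=1}^n|a_{nk}|^\alpha<\infty \tag{1.1}$$

for some $1<\alpha\le\infty$. For $\alpha=\infty$ this means that the weights are bounded. Let $1/\alpha+1/\alpha'=1$. The consistency of a linear estimator often comes down to the strong law

$$n^{-1}\sum_{k=1}^na_{nk}X_k\to0\quad\text{a.s.}, \tag{1.2}$$

or, when $a_{nk}=a_k$, to

$$n^{-1}\sum_{k=1}^na_kX_k\to0\quad\text{a.s.} \tag{1.3}$$

The exceptional null set may depend on the weights.

For independent and identically distributed variables, Choi and Sung (1987) proved (1.2) with bounded weights, and Cuzick (1995) proved it under (1.1) and $E|X_1|^{\alpha'}<\infty$. Baxter et al. (2004) showed that a first moment is enough for (1.3). Hu, Chen and Sung (2017) carried these results over to $\psi$-mixing sequences with no assumption on the mixing rate. Their work suggests two questions. How much dependence can a strong law with arbitrary weights tolerate? Is the answer different for the two types of weights?

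Mixing coefficients leave out many basic models. A $\psi$-mixing stationary Gaussian sequence is finitely dependent (Ibragimov and Linnik 1971), and long-memory fractional Gaussian noise is not even strongly mixing. For such models one uses a nonincreasing bound $r(n)$ on the covariances.

Without weights, Gaposhkin (1973, 1977) found the threshold for weakly stationary sequences: $r(n)=O((\log\log n)^{-2-\varepsilon})$ suffices when $\varepsilon>0$, but not when $\varepsilon=0$. The covariance criteria known to us that allow arbitrary weights ask for much more, namely at least $\sum r(n)/n<\infty$ (Gaposhkin 1975; Lyons 1988). In ergodic theory, Lebesgue spectrum gives convergence along all subsequences of positive lower density (Conze 1973), whereas ergodic-theoretic mixing does not (Friedman and Ornstein 1972). For triangular arrays and Gaussian variables, the direct Borel–Cantelli argument calls for $r(n)\log n\to0$. Finer results for Gaussian functionals, such as those of Moldavskaya (2026), concern regularly varying weights.

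We answer both questions for functionals of Gaussian sequences and for the weakly stationary sequences with a given covariance bound. Write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=e^{2\pi it}$ and $\hat\sigma(k)=\int e(kt)\,\sigma(dt)$.

**Definition 1.1** Let $G=\{G_k,k\in\mathbb Z\}$ be a centered stationary Gaussian sequence in $\mathbb R^p$. Its *spectral measure* $\sigma$ is the sum of the spectral measures of its coordinates, so that $E\langle G_0,G_k\rangle=\hat\sigma(k)$. A *functional* of $G$ is a sequence $X_k=f((G_{k+m})_{m\in\mathbb Z})$ with $f$ real and measurable. For $L>0$ set

$$\kappa(L,n)=\sup\{\sigma(E):E\text{ is a union of }\lceil L\rceil\text{ arcs of length at most }1/n\}.$$

Our first theorem gives the exact condition for each type of weights.

**Theorem 1.1** *Let $G$ be as in Definition 1.1, and let $1<\alpha\le\infty$.*

*(i) The following are equivalent.*

- *(a) $\kappa(\log n,n)\to0$.*
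- *(b) (1.2) holds for every functional $X$ of $G$ with $EX_0=0$ and $E|X_0|^{\alpha'}<\infty$, and every array satisfying (1.1).*
- *(c) (1.2) holds for each coordinate of $G$ and every bounded array.*

*(ii) If the weights in (b) and (c) are required to be independent of $n$, then each of (b) and (c) is equivalent to $\kappa(\log\log n,n)\to0$.*

The moment in (i)(b) cannot be lowered in general. Indeed, take independent $X_k$, $a_{nn}=n^{1/\alpha}$, and all other weights zero.

The second theorem shows that no rate of decorrelation is needed. It also determines how many weight vectors can be treated at once without a rate.

**Theorem 1.2** *Let $N_n$ be positive integers.*

*(i) Suppose that $\hat\sigma(n)\to0$ and $\log N_n=O(\log n)$. Let $\mathcal A_n\subset\mathbb R^n$ consist of at most $N_n$ vectors, all satisfying (1.1) with a common bound. Then, for every functional $X$ of $G$ with $EX_0=0$ and $E|X_0|^{\alpha'}<\infty$,*

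$$\max_{a\in\mathcal A_n}n^{-1}\Big|\sum_{k=1}^na_kX_k\Big|\to0\quad\text{a.s.} \tag{1.4}$$

*In particular, (1.2) holds.*

*(ii) If $\limsup\log N_n/\log n=\infty$, then (1.4) fails, with $\alpha=2$ and $X=G$, for some real $G$ with $\hat\sigma(n)\to0$ and some such sets $\mathcal A_n$.*

Outside the Gaussian setting no covariance bound implies (1.2); see Remark 2.1. For (1.3), however, the rate that is needed without weights already suffices for all weights.

**Theorem 1.3** *Let $r(n)\ge0$ be nonincreasing. If*

$$\sum_{n\ge3}\frac{r(n)\log\log n}{n\log n}<\infty, \tag{1.5}$$

*then (1.3) holds for every centered weakly stationary sequence with $|EX_0X_n|\le r(n)$, $n\ge1$, and all weights with $\sup_n n^{-1}\sum_{k\le n}a_k^2<\infty$. If the series diverges, then (1.3) fails for some such sequence, even with $a_k\equiv1$.*

The new part of Theorem 1.3 is the sufficiency. The counterexample, which is only required to be weakly stationary, follows Gaposhkin's idea and is included to cover every $r$.

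Section 2 contains the proofs, and Section 3 treats the regression model. The letters $C,c$ stand for positive constants that may change from line to line. We identify $\mathbb T$ with $[0,1)$ and write $\mathcal D_j$ for its partition into the half-open dyadic intervals of length $2^{-j}$, said to be of level $j$. The spectral representation of a weakly stationary sequence is written $\int e(kt)\,Z(dt)$, where $Z$ has orthogonal increments and $E|Z(A)|^2=\sigma(A)$.

## 2 Lemmas and Proofs

We often use the evident bound

$$\kappa(KL,n)\le\lceil K\rceil\kappa(L,n). \tag{2.1}$$

We also need three standard facts on centered Gaussian variables (see Ledoux and Talagrand 1991).

**(G1)** If the covariance matrix of $Y$ has norm at most $v$ and $\Phi$ is $1$-Lipschitz, then $P\{|\Phi(Y)-E\Phi(Y)|>u\}\le2e^{-cu^2/v}$. Hence $\operatorname{Var}\Phi(Y)\le Cv$.

**(G2)** If $Y$ takes values in a Euclidean space of dimension $m$, there is a set of at most $5^m$ unit vectors $u$ with $E\max_u\langle u,Y\rangle\ge(E|Y|^2/12)^{1/2}$. To see this, take a $1/2$-net of the sphere and use $E|Y|^4\le3(E|Y|^2)^2$.

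**(G3)** If a jointly Gaussian sequence $Y_n$ tends to zero a.s., then $E\sup_{n\ge m}|Y_n|\to0$. This follows from Fernique's integrability theorem and dominated convergence.

The first lemma is Gallagher's (1967) form of the large sieve argument.

**Lemma 2.1** *Let $N=2^j$, $Q(t)=\sum_{k=1}^Nb_ke(kt)$, and $M_I=\sup_I(|Q|+|Q'|/N)$. Then*

$$\sum_{I\in\mathcal D_j}M_I^2\le CN\sum_k|b_k|^2 .$$

*Consequently, $\int|Q|^2d\mu\le CN\max_{I\in\mathcal D_j}\mu(I)\sum_k|b_k|^2$ for every finite measure $\mu$.*

*Proof* Apply $\sup_I|g|^2\le2N\int_I|g|^2+2N^{-1}\int_I|g'|^2$ to $Q$ and $Q'/N$. Sum over $I$ and use Parseval's identity. □

The next lemma contains the sufficiency part of Theorem 1.1. Its difficulty is that Gaussian concentration does not control the part of the spectrum where $\sigma$ is concentrated. That part varies with the scale, and its variance may tend to zero arbitrarily slowly. We control it by subtracting the energy of the other part from the total energy, which the ergodic theorem determines.

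**Lemma 2.2** *Let $L_j\ge\log j$ and $\kappa(L_j,2^j)\to0$. Let $B$ be a constant, and let $\mathcal B_j\subset\mathbb R^{2^j}$ consist of at most $e^{BL_j}$ vectors, all satisfying (1.1) with a common bound. If $X$ is a functional of $G$ with $EX_0=0$ and $E|X_0|^{\alpha'}<\infty$, then*

$$\max_{a\in\mathcal B_j}2^{-j}\Big|\sum_{k\le2^j}a_kX_k\Big|\to0\quad\text{a.s.} \tag{2.2}$$

*Proof* The hypothesis shows that $\sigma$ has no atoms, so $G$ is ergodic (Maruyama 1949).

We begin with an approximation like the one used by Hu, Chen and Sung (2017). By Hölder's inequality and the ergodic theorem, replacing $X$ by another functional $\tilde X$ changes the upper limit in (2.2) by at most $C\|X_0-\tilde X_0\|_{\alpha'}$. We may therefore assume that $X_k=f(G_{k-m},\dots,G_{k+m})$, with $f$ bounded and Lipschitz and $EX_0=0$. If $\alpha<\infty$, the weights exceeding $M$ in modulus then contribute at most $CM^{1-\alpha}$. So we may also assume that the weights are uniformly bounded.

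Fix $K\ge1$. The constants below do not depend on $j$ or $K$. Put $N=2^j$, and let $E_j$ be the union of the intervals $I\in\mathcal D_j$ with $\sigma(I)>1/(KL_j)$ and their reflections $-I$. There are at most $2\sigma(\mathbb T)KL_j$ of these arcs, so $\sigma(E_j)\to0$ by (2.1).

Splitting the spectral integral over $E_j$ and its complement gives $G=G'+G''$. Both parts depend on $j$. They are $\mathbb R^p$-valued because $E_j$ is symmetric, and they are independent. Restrict all sequences to $1-m\le k\le N+m$, and use the norm and inner product given by

$$\|x\|^2=N^{-1}\sum_{k=1-m}^{N+m}|x_k|^2 .$$

By Lemma 2.1, for large $j$ the covariance matrix of $G''$ has norm at most $CN/(KL_j)$. By (G1), there is a constant $C_1$ such that every $\Phi$ that is $1$-Lipschitz for $\|\cdot\|$ satisfies

$$P\{|\Phi(G'')-E\Phi(G'')|>C_1K^{-1/2}\}\le2e^{-(B+2)L_j}\le2j^{-2}e^{-BL_j}. \tag{2.3}$$

We apply this three times.

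First take $\Phi(x)=\|x\|$. Since $E\|G''\|^2\to\sigma(\mathbb T)$ and $\operatorname{Var}\|G''\|\to0$, the Borel–Cantelli lemma gives

$$\liminf_j\|G''\|^2\ge\sigma(\mathbb T)-CK^{-1/2}\quad\text{a.s.}$$

Next condition on $G'$ and take $\Phi(x)=\langle G',x\rangle/\|G'\|$, with $\Phi=0$ if $\|G'\|=0$. Almost surely, for all large $j$,

$$|\langle G',G''\rangle|\le C_1K^{-1/2}\|G'\|.$$

The ergodic theorem gives $\|G\|^2\to\sigma(\mathbb T)$ a.s. Hence

$$\|G'\|^2=\|G\|^2-\|G''\|^2-2\langle G',G''\rangle\le CK^{-1/2}(1+\|G'\|)+o(1),$$

and so

$$\limsup_j\|G'\|\le CK^{-1/4}\quad\text{a.s.} \tag{2.4}$$

Finally, the functions $\Phi_a(x)=N^{-1}\sum_{k\le N}a_kf(x_{k-m},\dots,x_{k+m})$, $a\in\mathcal B_j$, are $C$-Lipschitz. Since $E\Phi_a(G)=0$, we have $|E\Phi_a(G'')|\le CE\|G'\|\le C\sigma(E_j)^{1/2}\to0$. Summing (2.3) over $a$ and $j$ gives

$$\limsup_j\max_{a\in\mathcal B_j}|\Phi_a(G'')|\le CK^{-1/2}\quad\text{a.s.}$$

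By (2.4), $\limsup_j\max_a|\Phi_a(G)|\le CK^{-1/4}$ a.s. Now let $K\to\infty$ through the integers. □

**Lemma 2.3** *Let $G$ be real valued, and let $d,n\ge1$ be integers. There is a set $\mathcal A\subset\mathbb R^n$ of at most $25^d$ vectors with $\sum a_k^2=n$ such that*

$$E\max_{a\in\mathcal A}n^{-1}\Big|\sum_{k\le n}a_kG_k\Big|\ge c\,\kappa(d,n)^{1/2}.$$

*Proof* Choose $d$ arcs of length $1/n$, with centers $t_l$, whose union has mass at least $\kappa(d,n)/2$. Put $v_t=(e(kt))_{k\le n}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of the real and imaginary parts of the $v_{t_l}$, extended linearly to $\mathbb C^n$. On the $l$-th arc,

$$|\Pi v_t|\ge n^{-1/2}|\langle v_t,v_{t_l}\rangle|\ge2\sqrt n/\pi .$$

Thus $E|\Pi(G_1,\dots,G_n)|^2=\int|\Pi v_t|^2\sigma(dt)\ge cn\kappa(d,n)$. Apply (G2) in the real range of $\Pi$, which has dimension at most $2d$, and multiply the unit vectors by $\sqrt n$. □

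*Proof of Theorem 1.1* In both parts, (b) clearly implies (c).

*Sufficiency.* For (i), pad the rows with $2^{j-1}<n\le2^j$ with zeros and apply Lemma 2.2 with $L_j=j$.

For (ii), take $L_j=\log j$. Let $\mathcal B_j$ consist of the sequence $(a_k)$ cut off at the $j$ points $\lfloor m2^j/j\rfloor$, $1\le m\le j$. Lemma 2.2 controls the sums up to these points. By the ergodic theorem, the sum of $|X_k|^{\alpha'}$ between two consecutive points is a.s. $o(2^j)$, uniformly in $m$. Hölder's inequality then controls the intermediate sums.

*Necessity.* If the spectral condition fails for $G$, it fails for one coordinate. So let $G$ be real valued. It is enough to find bad weights satisfying (1.1) with $\alpha=2$. Indeed, for such weights Hölder's inequality gives

$$n^{-1}\sum_{k\le n}|a_{nk}G_k|\mathbf 1_{\{|a_{nk}|>M\}}\le CM^{-1/3}\Big(n^{-1}\sum_{k\le n}|G_k|^3\Big)^{1/3},$$

and the last factor has a finite limit a.s. Hence the law fails for some truncation of the weights.

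For (i), suppose that $\kappa(\log n,n)\ge\eta>0$ along a sequence of integers $n$, each more than twice the preceding one. Take $d=\lfloor(\log n)/4\rfloor$, so that $25^d\le n$ and $\kappa(d,n)\ge c\eta$. Place the vectors of Lemma 2.3, padded with zeros, in distinct rows among $n+1,\dots,2n$. Let all other rows be zero. By (G3), (1.2) fails.

For (ii), we must spread the test vectors over different time scales. If $\kappa(\log\log n,n)\not\to0$, then by (2.1) there is $\eta>0$ with the following property. For infinitely many integers $J$, some symmetric set $E$ with $\sigma(E)\ge\eta$ is a union of $d\le(\log J)/8$ arcs of length at most $2^{-J}$.

Fix such a large $J$, choose a point in each arc, and put $h=\lfloor J^{2/3}\rfloor$. There are fewer than $d^2$ distances between these points. So for some $b\in\{3h,6h,\dots,3d^2h\}$, none of them lies in $(2^{-b-3h},2^{-b}]$. Also $b+3h\le J$. Group together the points at distance at most $2^{-b-3h}$. This partitions $E$ into sets $F_1,\dots,F_s$, $s\le d$, with points $t_l\in F_l$ that are more than $2^{-b}$ apart, and with $F_l$ lying within $2^{1-b-3h}$ of $t_l$.

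For $b+h<j\le b+2h$, put $D_j(t)=2^{-j}\sum_{2^j<k\le2^{j+1}}e(kt)$. Then

$$|D_j(t-t_l)-\mathbf 1_{F_l}(t)|\le C2^{-h},\qquad t\in E. \tag{2.5}$$

Apply (G2) to $(Z(F_l))_{l\le s}\in\mathbb C^s$. It gives at most $25^d\le h$ unit vectors $u$. Assign to each its own $j$ in the above range, and set

$$a_k=\sum_l\bar u_le(-kt_l)\quad(2^j<k\le2^{j+1}),\qquad Y_j=2^{-j}\sum_{2^j<k\le2^{j+1}}a_kG_k .$$

By (2.5), the mean of $|a_k|^2$ over this block is at most $1+Cd2^{-h}\le2$.

The conditional expectation of $Y_j$, given the restriction of $Z$ to $E$, is $\int_E\sum_l\bar u_lD_j(t-t_l)\,Z(dt)$. By (2.5), it differs from $\sum_l\bar u_lZ(F_l)$ by at most $Cd2^{-h}$ in $L^2$. Jensen's inequality now gives

$$E\max_j|Y_j|\ge(\eta/12)^{1/2}-Chd2^{-h}.$$

Repeat this along a sequence of $J$ so sparse that the blocks are disjoint, and put $a_k=0$ elsewhere. Then $\sum_{k\le n}|a_k|^2\le4n$. By (G3), $Y_j$ does not tend to zero a.s. Hence (1.3) fails for the real or the imaginary part of $(a_k)$. □

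The following lemma links covariances to $\kappa$. The use of Dirichlet's box principle to show that thin sets obstruct Fourier decay is classical. See Iosevich et al. (2026) for a recent version concerning the support of a measure. We need a bound on the mass of a set that need not carry the whole measure.

**Lemma 2.4** *For every finite measure $\sigma$ on $\mathbb T$ and every integer $J\ge1$,*

$$\kappa(J,2^{10J})\le2\sup_{k\ge2^J}|\hat\sigma(k)|+2^{1-J}\sigma(\mathbb T).$$

*Proof* Let $E$ be a union of $J$ arcs of length at most $2^{-10J}$, and choose a point $t_l$ in each. Divide $\mathbb T^J$ into $16^J$ cubes of side $1/16$. Among the integers $k=2^Jm$, $0\le m<32^J$, there is a set $\Lambda$ of size $2^J$ for which the points $(kt_1,\dots,kt_J)$ lie in one cube.

If $t$ is in the $l$-th arc and $k\in\Lambda$, then $k|t-t_l|\le2^{-4J}\le1/16$. So the points $kt$, $k\in\Lambda$, lie in an arc of length $3/16<1/4$. Thus $Q(t)=2^{-J}\sum_{k\in\Lambda}e(kt)$ satisfies $|Q|^2\ge1/2$ on $E$, and

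$$\tfrac12\sigma(E)\le\int|Q|^2d\sigma=4^{-J}\sum_{k,k'\in\Lambda}\hat\sigma(k-k')\le2^{-J}\sigma(\mathbb T)+\sup_{k\ge2^J}|\hat\sigma(k)|.\qquad\square$$

*Proof of Theorem 1.2* (i) Lemma 2.4 with $J=\lfloor j/10\rfloor$, together with (2.1), gives $\kappa(j,2^j)\to0$. Apply Lemma 2.2 with $L_j=j$ to the padded vectors of all $\mathcal A_n$, $2^{j-1}<n\le2^j$.

(ii) We use a random construction of the kind introduced by Salem (1951). Put $d(n)=\lfloor(\log N_n)/4\rfloor$, and consider only $n$ in a sequence along which $d(n)/\log n\to\infty$. Let $\nu_0$ be Lebesgue measure.

Given a probability measure $\nu_{l-1}$, sample $d(n)$ independent points from it. By Hoeffding's inequality, some realization has an empirical measure $\pi$ with

$$\max_{|k|<n^2}|\hat\pi(k)-\hat\nu_{l-1}(k)|\le C(\log n/d(n))^{1/2}. \tag{2.6}$$

Let $\nu_l$ be the convolution of $\pi$ with the Fejér kernel, so that $\hat\nu_l(k)=(1-|k|/n^2)_+\hat\pi(k)$. Let $E_l$ be the union of the arcs of length $1/n$ centered at the sample points. Then $\nu_l(E_l)\ge1-C/n$. For large $n$ there is therefore a real trigonometric polynomial $g_l\le\mathbf 1_{E_l}$ with $\int g_l\,d\nu_l>3/4$.

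Choose $n=n_l>n_{l-1}$ so large that, in addition, the right side of (2.6) is at most $2^{-l}$ and

$$\Big|\int g_m\,d(\nu_l-\nu_{l-1})\Big|\le2^{-l-2}\qquad(m<l).$$

This is possible because these $g_m$ involve only finitely many frequencies.

Let $\nu$ be a weak limit point of $(\nu_l)$. Then $\nu(E_l)\ge\int g_l\,d\nu\ge1/2$. For all $k$ we have $|\hat\nu_l(k)|\le|\hat\nu_{l-1}(k)|+2^{-l}$, while $\hat\nu_l(k)=0$ for $|k|\ge n_l^2$. Hence $|\hat\nu(k)|\le2^{-l}$ for $|k|\ge n_l^2$.

The symmetrization $\sigma$ of $\nu$ thus satisfies $\hat\sigma(k)\to0$ and $\kappa(d(n_l),n_l)\ge1/4$. Since $25^{d(n)}\le N_n$, Lemma 2.3 and (G3) finish the proof. □

*Remark 2.1* Let $U,V$ be independent and uniform on $\mathbb T$. The sequence $X_k=\cos2\pi(kV+U)$ is bounded, strictly stationary and uncorrelated. Take $a_{nk}=e(-kt_n)$ with $t_n=\sum_{m=2}^n1/(m\log m)$. For every $V$, the distance from $t_n$ to $V$ in $\mathbb T$ is at most $1/(n\log n)$ infinitely often. Along those $n$, the weighted averages tend to $e(U)/2$ a.s. Taking real or imaginary parts, we see that no covariance bound implies (1.2).

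We turn to Theorem 1.3, where neither concentration nor the ergodic theorem is available. Gaposhkin (1977) compared the unweighted average with the value of $Z$ on one interval around the origin. Arbitrary weights can select any frequencies at each scale, so we must control all intervals of large mass at once.

We split the tree of these intervals into heavy paths, as in Sleator and Tarjan (1983). On each path we run the Rademacher–Menshov argument with mass in place of time. A direct estimate would cost a factor $(\log\log n)^2$ in (1.5). One of the two factors is saved because the logarithmic losses of mass telescope.

**Lemma 2.5** *Let a centered weakly stationary sequence satisfy $\sigma(\mathbb T)\le1$ and $|\hat\sigma(n)|\le r(n)$, where $r$ is nonincreasing and satisfies (1.5). There are numbers $\tau(l)>0$, $l\ge0$, with the following property. To each member $I$ of*

$$\mathcal L_l=\{I\in\mathcal D_l:\sigma(I)>\tau(l)\}$$

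*one can assign a point $t_I\in\bar I$ and an interval $I^*\subset I$ with $\sigma(I\setminus I^*)\le\tau(l)$, so that*

$$V_l:=\sum_{I\in\mathcal L_l}|Z(I^*)|^2\to0\quad\text{a.s.}, \tag{2.7}$$

*and, for every integer $u\ge0$,*

$$\sum_{l\ge0}\lambda_{l,u}\le C(u+1),\quad\text{where }\lambda_{l,u}=\tau(l)+\sum_{I\in\mathcal L_l}\int_I\min\{1,4^{l+u}|t-t_I|^2\}\,\sigma(dt). \tag{2.8}$$

*Proof* **Step 1: thresholds.** By monotonicity, (1.5) is equivalent to $\sum_i i\,r(2^{2^i})<\infty$. For $i\ge4$ put

$$J_i=2^{i-4},\qquad \rho_i=\sum_{s=4}^i2^{s-i}\big(2r(2^{J_s})+2^{1-J_s}\big),\qquad\tau_i=\rho_i/J_i .$$

Then $\sum i\rho_i<\infty$, $\tau_{i+1}\ge\tau_i/4$ and $\tau_i\ge4^{-i}$.

*Stage $i$* consists of the levels $2^i\le l<2^{i+1}$, and there we set $\tau(l)=\tau_i$. For $l<16$ set $\tau(l)=1$, so that $\mathcal L_l$ is empty. Call the members of $\mathcal L_l$ *large*.

By Lemma 2.4, any $J_i$ intervals of level $2^i$ have total mass at most $\rho_i=J_i\tau_i$. So fewer than $J_i$ intervals of that level are large, and their union $H_i$ satisfies $\sigma(H_i)\le\rho_i$. All large intervals of stage $i$ lie in $H_i$.

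**Step 2: loss of mass.** Let $m_i(t)$ be the mass of the interval of level $2^i$ containing $t$. Put

$$g_i=\log_2^+(m_i/\tau_i),\qquad d_i=g_i-\log_2^+(m_{i+1}/\tau_i)\ge0 .$$

Then $g_i\le2i\mathbf 1_{H_i}$. Since $\tau_{i+1}\ge\tau_i/4$, we also have $d_i\le g_i-g_{i+1}+2\cdot\mathbf 1_{H_{i+1}}$. Summation by parts gives

$$\sum_i i\int d_i\,d\sigma\le4\sum_i\int g_i\,d\sigma+2\sum_i i\rho_{i+1}<\infty .$$

Therefore

$$\sum_i i\,w_i<\infty,\qquad\text{where } w_i=\int_{H_i}(1+d_i)\,d\sigma. \tag{2.9}$$

**Step 3: chains.** The *preferred* half of a dyadic interval is the half of greater mass, or the left half in case of a tie. A *chain* of stage $i$ is a maximal sequence of large intervals of that stage, each the preferred half of its predecessor. Its first and last members are its *top* and *bottom*. The chains partition the collection of large intervals of the stage.

Fix $t\in H_i$. Let $\Gamma_1,\dots,\Gamma_q$ be the chains whose tops contain $t$, ordered by decreasing top. Let $\mu_s$ be the mass of the top of $\Gamma_s$, and put $\mu_{q+1}=\max\{\tau_i,m_{i+1}(t)\}\le\mu_q$.

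For $s<q$, the top of $\Gamma_{s+1}$ is the non-preferred half of a member of $\Gamma_s$. Hence $\mu_{s+1}\le\mu_s/2$. The preferred half of that member is also large, so $t$ is not in the bottom of $\Gamma_s$. Since $\mu_1=m_i(t)$,

$$\sum_{s=1}^q\log_2(\mu_s/\mu_{s+1})=d_i(t),\qquad q\le1+d_i(t). \tag{2.10}$$

Let $t_I$ be the limit point obtained from $I$ by repeatedly passing to the preferred half. All members of a chain have the same limit point $t^*$. If a member of level $l$ contains $t$, then $2^l|t-t^*|\le1$. Summing $\min\{1,4^{l+u}|t-t^*|^2\}$ over such $l$ gives at most $u+2$. By (2.10), stage $i$ contributes at most $16\rho_i+(u+2)w_i$ to the series in (2.8). This proves (2.8).

**Step 4: the maximal estimate.** For $I$ in a chain $\Gamma$ of stage $i$ and an integer $h\ge0$, let $I^{(h)}$ be the smallest member $I'$ of $\Gamma$ with

$$\lfloor\sigma(I')/(2^h\tau_i)\rfloor=\lfloor\sigma(I)/(2^h\tau_i)\rfloor .$$

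Then $I\supset I^{(0)}\supset I^{(1)}\supset\cdots$, and $I^{(2i+1)}$ is the bottom $B_\Gamma$. Set $I^*=I^{(0)}$, so that $\sigma(I\setminus I^*)<\tau_i$.

Let $\mathcal Q(\Gamma,h)$ be the collection of distinct nonempty sets $I^{(h)}\setminus I^{(h+1)}$, $I\in\Gamma$. The members of $\Gamma$ that share an integer part at step $h+1$ are consecutive, and they have at most two different integer parts at step $h$. Such a group yields at most one set, and this set lies in the difference of its first and last members. Hence the sets in $\mathcal Q(\Gamma,h)$ are disjoint, and each has mass less than $2^{h+1}\tau_i$.

A chain has at most one member at each level. The Cauchy–Schwarz inequality therefore gives

$$\max_{2^i\le l<2^{i+1}}V_l\le(2i+2)\sum_\Gamma\Big(|Z(B_\Gamma)|^2+\sum_{h=0}^{2i}\sum_{A\in\mathcal Q(\Gamma,h)}|Z(A)|^2\Big). \tag{2.11}$$

We count the sets on the right that contain a given $t\in H_i$. By Step 3, at most one bottom does.

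Suppose that $t\in A\in\mathcal Q(\Gamma_s,h)$. Since $A$ is nonempty, $2^h\tau_i\le\mu_s$. Moreover, $A$ is a union of non-preferred halves of members of $\Gamma_s$. The half containing $t$ has mass at least $m_{i+1}(t)$, and it is the top of $\Gamma_{s+1}$ if $s<q$. In either case $\mu_{s+1}<2^{h+1}\tau_i$. These two inequalities leave at most $\log_2(\mu_s/\mu_{s+1})+2$ values of $h$.

By (2.10), the total count is at most $1+d_i(t)+2q\le3(1+d_i(t))$. The right side of (2.11) thus has expectation at most $6(i+1)w_i$. This is summable by (2.9), and (2.7) follows. □

*Proof of Theorem 1.3* *Sufficiency.* After scaling down if necessary, we may assume $\sigma(\mathbb T)\le1$. Let $0\le l<j$, and divide $\{1,\dots,2^j\}$ into consecutive blocks $B$ of length $2^l$. For each block put $P_B(t)=\sum_{k\in B}a_ke(kt)$, and define $R_B$ by

$$\sum_{k\in B}a_kX_k=\int P_B\,dZ=\sum_{I\in\mathcal L_l}P_B(t_I)Z(I^*)+R_B. \tag{2.12}$$

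Write $P_B(t)=e(bt)Q(t)$, where $0\le b<2^j$ and $Q$ has frequencies $1,\dots,2^l$. Let $M_I$, $I\in\mathcal D_l$, be given by Lemma 2.1 for $Q$. On $\bar I$ we have $|P_B|\le M_I$ and $|P_B'|\le C2^jM_I$. Hence, for $t\in I\in\mathcal L_l$,

$$|P_B(t)-P_B(t_I)|\le CM_I\min\{1,2^j|t-t_I|\}.$$

The integrand of $R_B$ is $P_B-P_B(t_I)$ on each $I^*$ and $P_B$ elsewhere. Each interval of $\mathcal D_l$ has mass at most $\tau(l)$ outside the sets $I^*$. So Lemma 2.1 yields

$$E|R_B|^2\le C\lambda_{l,j-l}\sum_IM_I^2\le C2^l\lambda_{l,j-l}\sum_{k\in B}a_k^2 .$$

Summing over the blocks, we find that $R_{j,l}=\max_B|R_B|$ satisfies $ER_{j,l}^2\le C2^{j+l}\lambda_{l,j-l}$. By the Cauchy–Schwarz inequality and Lemma 2.1, the sum over $I$ in (2.12) is at most $C2^{(j+l)/2}V_l^{1/2}$ in modulus.

For $n<2^j$, the set $\{1,\dots,n\}$ is a disjoint union of such blocks, at most one of each length. Therefore

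$$2^{-j}\max_{n<2^j}\Big|\sum_{k\le n}a_kX_k\Big|\le C\sum_{l<j}2^{(l-j)/2}V_l^{1/2}+W_j,\qquad W_j=2^{-j}\sum_{u=1}^jR_{j,j-u}.$$

The first term tends to zero a.s. by (2.7). By Minkowski's inequality and (2.8),

$$\Big(\sum_jEW_j^2\Big)^{1/2}\le C\sum_{u\ge1}\Big(2^{-u}\sum_l\lambda_{l,u}\Big)^{1/2}<\infty .$$

So $W_j\to0$ a.s., and (1.3) holds.

*Necessity.* Suppose that the series in (1.5) diverges. For $i\ge1$ put

$$r_i=\min\{r(2^{4^{i+1}}),1/i\},\qquad\Delta_i=r_i-r_{i+1},\qquad p_i=\min\{1,i^2\Delta_i\}.$$

Then $\sum i^2\Delta_i=\sum(2i-1)r_i=\infty$, and so $\sum p_i=\infty$.

We use Menshov's lemma (see Kashin and Saakyan 1989). It states that for some absolute $c>0$ and every $N\ge2$, there are orthonormal real random variables $\phi_1,\dots,\phi_N$ with

$$P\Big\{\max_{m\le N}\Big|\sum_{l\le m}\phi_l\Big|\ge c\sqrt N\log N\Big\}\ge c .$$

Independently for each $i$ with $\Delta_i>0$, take such a system with $N=2^i$. Multiply the whole system by $(2^{-i}\Delta_i/p_i)^{1/2}$, by an independent random sign, and by the indicator of an independent event of probability $p_i$. Call the resulting variables $\zeta_j$, $2^i\le j<2^{i+1}$. Set them equal to zero if $\Delta_i=0$.

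The $\zeta_j$ are centered and orthogonal, and the variances in group $i$ add up to $\Delta_i$. Since $\Delta_i/p_i\ge i^{-2}$, some partial sum within group $i$ has modulus at least $c\log2$ with probability at least $cp_i$. By the second Borel–Cantelli lemma, the tails $T_j=\sum_{l>j}\zeta_l$, defined in $L^2$, a.s. do not tend to zero.

Let $\ell_j=2^{j^2}$. Independently for each $j$, and independently of the above, divide $\mathbb Z$ into blocks of length $\ell_j$ with a uniform random offset and give the blocks independent random signs. Let $s^{(j)}_k$ be the sign at $k$, and define

$$X_k=\sum_{j\ge2}\zeta_j\,s^{(j)}_0s^{(j)}_k .$$

This sequence is centered and weakly stationary, with covariance $\sum_jE\zeta_j^2\,(1-n/\ell_j)_+$ at lag $n$. Given $n\ge1$, let $i\ge1$ be least with $n<2^{4^{i+1}}$. Only $j\ge2^i$ contribute, so the covariance lies between $0$ and $r_i\le r(n)$.

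Take $n_j=2^{j^2+j}$ and $A_l=n_j^{-1}\sum_{k\le n_j}s_0^{(l)}s_k^{(l)}$. For $l\le j$ we have $EA_l^2\le2\ell_l/n_j\le2^{1-j}$. For $l>j$ we have $E(A_l-1)^2\le4n_j/\ell_l\le2^{1-j}$. By orthogonality,

$$E\Big|n_j^{-1}\sum_{k\le n_j}X_k-T_j\Big|^2\le C2^{-j}.$$

This difference tends to zero a.s., so the averages of $X$ a.s. do not. □

## 3 Applications

We consider the simple linear errors-in-variables model

$$\eta_{nk}=\theta+\beta x_{nk}+\varepsilon_k,\qquad\xi_{nk}=x_{nk}+\delta_k,\qquad1\le k\le n. \tag{3.1}$$

Only $\xi_{nk}$ and $\eta_{nk}$ are observed. The deterministic design points $x_{nk}$ may change with $n$.

A bar denotes an average over $k\le n$. Write $S_{yz}=\sum_k(y_k-\bar y_n)(z_k-\bar z_n)$ and $s_n=S_{xx}$. The least-squares estimators are $\hat\beta_n=S_{\xi\eta}/S_{\xi\xi}$ and $\hat\theta_n=\bar\eta_n-\hat\beta_n\bar\xi_n$. Put

$$v=E\delta_0^2,\qquad\gamma=E\varepsilon_0\delta_0-\beta v,\qquad D_n=s_n+nv .$$

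When $v$ and $E\varepsilon_0\delta_0$ are known, one can also use the corrected estimator (Fuller 1987)

$$\tilde\beta_n=\frac{S_{\xi\eta}-nE\varepsilon_0\delta_0}{S_{\xi\xi}-nv}.$$

For designs that do not change with $n$, Liu and Chen (2005) characterized the consistency of $\hat\beta_n$ under independent errors. Hu, Chen and Sung (2017) treated both $\hat\beta_n$ and $\hat\theta_n$ under $\psi$-mixing errors. Their criteria remain valid for Gaussian functionals with arbitrarily long memory.

**Theorem 3.1** *In model (3.1), let $\varepsilon$ and $\delta$ be centered square-integrable functionals of one Gaussian sequence $G$, with $v>0$. Assume that $\kappa(\log n,n)\to0$, which holds whenever the covariances of $G$ tend to zero.*

*(i) Almost surely, $\hat\beta_n-\beta=\gamma n/D_n+o((n/D_n)^{1/2})$. If $\gamma\neq0$, then $\hat\beta_n\to\beta$ a.s. if and only if $s_n/n\to\infty$.*

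*(ii) Suppose that $\sup_n n\bar x_n^2/D_n<\infty$. Then $\hat\theta_n-\theta=-\gamma n\bar x_n/D_n+o(1)$ a.s. If $\gamma\ne0$, then $\hat\theta_n\to\theta$ a.s. if and only if $n\bar x_n/D_n\to0$.*

*(iii) If $\liminf s_n/n>0$, then $\tilde\beta_n\to\beta$ a.s.*

*Proof* Apply Theorem 1.1(i) with $\alpha=2$ and $a_{nk}=(n/s_n)^{1/2}(x_{nk}-\bar x_n)$, using a zero row when $s_n=0$. This shows that $S_{x\varepsilon}$ and $S_{x\delta}$ are a.s. $o(\sqrt{ns_n})$. Since $G$ is ergodic, $\bar\varepsilon_n\to0$, $\bar\delta_n\to0$, $S_{\delta\delta}/n\to v$ and $S_{\delta\varepsilon}/n\to E\varepsilon_0\delta_0$ a.s. Hence

$$S_{\xi\xi}=D_n+o(\sqrt{nD_n}),\qquad S_{\xi\eta}-\beta S_{\xi\xi}=n\gamma+o(\sqrt{nD_n})\quad\text{a.s.} \tag{3.2}$$

As $n/D_n\le1/v$, division gives (i). Part (ii) follows from (i) and the identity

$$\hat\theta_n-\theta=-(\bar x_n+\bar\delta_n)(\hat\beta_n-\beta)+\bar\varepsilon_n-\beta\bar\delta_n .$$

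In (iii) we have $\sqrt{nD_n}=O(s_n)$, so (3.2) gives

$$\tilde\beta_n-\beta=\frac{S_{\xi\eta}-\beta S_{\xi\xi}-n\gamma}{S_{\xi\xi}-nv}=\frac{o(s_n)}{s_n+o(s_n)}\to0\quad\text{a.s.}\qquad\square$$

*Remark 3.1* The spectral condition cannot be weakened in (iii). Let $\varepsilon$ be a real centered ergodic stationary Gaussian sequence that violates it, and let $\delta$ be an independent Gaussian white noise. By Theorem 1.1, (1.2) fails for $\varepsilon$ and some array with $|a_{nk}|\le1$. For the design $x_{nk}=a_{nk}+2(-1)^k$, the ratio $s_n/n$ is eventually bounded away from zero and infinity. The spectral measure of $\varepsilon$ has no atoms, so the averages of $\varepsilon_k$ and $(-1)^k\varepsilon_k$ tend to zero a.s. The computation above gives

$$\tilde\beta_n-\beta=\frac{n^{-1}\sum_ka_{nk}\varepsilon_k+o(1)}{s_n/n+o(1)}\quad\text{a.s.},$$

so $\tilde\beta_n$ is not strongly consistent.

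## 4 Conclusions

For the class of centered functionals of a stationary Gaussian sequence with a finite moment of order $\alpha'$, the strong law with all weights satisfying (1.1) is decided by the spectral measure. The criterion is $\kappa(\log n,n)\to0$ for arrays and $\kappa(\log\log n,n)\to0$ for sequences of weights. Both hold as soon as the Gaussian covariances tend to zero. The law is then uniform over polynomially many weight vectors, and this number cannot be increased without a further assumption.

For weakly stationary sequences, no covariance bound suffices for arrays. For sequences of weights with bounded mean squares, a nonincreasing covariance bound $r$ suffices exactly when $\sum r(n)\log\log n/(n\log n)<\infty$, which is the condition needed without weights.
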